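# A short convergence proof for the triple-adaptive subgradient extragradient method for bilevel split variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong convergence theorem of Ceng, Ghosh, Shehu and Yao for their triple-adaptive inertial subgradient extragradient method in real Hilbert spaces. The algorithm and the hypotheses are unchanged. The upper-level operator is strongly monotone and Lipschitz continuous. The lower-level operator is pseudomonotone and Lipschitz continuous, and its norm is weakly sequentially lower semicontinuous on the feasible set. The other constraints come from finitely many nonexpansive mappings, used cyclically, and a demimetric mapping with demiclosed residual, and all constraints are assumed to have a common solution. The proof examines the iteration along one subsequence, on which the distance to the solution tends to its upper limit. This removes the usual two cases and the lemmas of Xu–Kim and Maingé. It also supplies a step, concerning the cyclic order, that the original proof omits.

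**MSC:** 47H09; 47J25; 65K15

**Keywords:** Subgradient extragradient method; Bilevel split variational inequality; Pseudomonotone mapping; Demimetric mapping; Cyclic control; Strong convergence

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H_1$, and let $P_C$ be the metric projection onto $C$. We write $\mathrm{Fix}(U)$ for the fixed point set of a mapping $U$, and $\rightharpoonup$ for weak convergence. Given $A:\mathcal H_1\to\mathcal H_1$, the variational inequality problem asks for a point of
$$\mathrm{VI}(C,A):=\{p\in C:\langle Ap,y-p\rangle\ge0\ \ \forall y\in C\}.$$
Korpelevich's extragradient method [2] for this problem projects twice onto $C$ in each step. Censor, Gibali and Reich [3] replaced the second projection by one onto a half-space, and Yang, Liu and Liu [4] used step sizes that do not require the Lipschitz constant of $A$. Ceng, Petrusel, Qin and Yao [5] studied an inertial version with finitely many nonexpansive mappings $S_1,\dots,S_N$ as further constraints.

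Split variational inequalities [6] and their bilevel versions [7] add a constraint in a second Hilbert space $\mathcal H_2$. For a bounded linear operator $T:\mathcal H_1\to\mathcal H_2$ and a demimetric mapping $S$ on $\mathcal H_2$, put
$$\Xi:=\Big\{p\in \mathrm{VI}(C,A)\cap\bigcap_{i=1}^N\mathrm{Fix}(S_i):\ Tp\in\mathrm{Fix}(S)\Big\}.$$
Ceng, Ghosh, Shehu and Yao [1] considered the following problem, in which $F$ is strongly monotone and $f$ is a contraction:
$$\text{find } q\in\Xi\ \text{ such that }\ \langle(\rho F-f)q,\,p-q\rangle\ge0\quad\forall p\in\Xi. \tag{1.1}$$
Their main theorem [1, Theorem 3.1] states that, under conditions (H1)–(H5) of Sect. 3, Algorithm 3.1 below converges strongly to the solution of (1.1).

The proof in [1] treats two cases, according to whether $r_t=\|x_t-q\|$ is eventually nonincreasing. It uses a recursion lemma of Xu and Kim [8] in the first case and Maingé's lemma [9] in the second. The lemma of Saejung and Yotkaew [10] is the usual way to merge the two cases. These devices give vanishing residuals at selected steps, but a single step involves only one of the mappings $S_i$. Likewise, the abstract theorem of Aoyama and Kohsaka [11] assumes a condition, called (Z), which cyclic sequences of mappings need not satisfy. Cegielski and Zalas [12] handle cyclic orders through windows of consecutive residuals; see also [13, Theorem 2.17]. There, small residuals are required to force a small distance to the constraint set, which demiclosedness does not guarantee. Related frameworks appear in [14, 15].

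We prove the theorem of [1] under the same conditions by a more direct argument. One penalized maximization gives indices $t_k$ at which $r_t$ decreases very little, if at all, and for which $r_{t_k+1}\to\limsup_t r_t$. Since $r_t$ can increase only by $o(1)$ in one step, the second property passes from $t_k$ to $t_k-1$. Hence the residuals vanish at any fixed number of preceding steps, and all the $S_i$ are dealt with at once. A single passage to the limit then gives $\limsup_t r_t=0$.

Section 2 proves the auxiliary facts. Section 3 proves the theorem and ends with a comparison with earlier arguments. For numerical results on the algorithm we refer to [1, Sect. 4].

## 2 Preliminaries

A self-mapping $U$ of a real Hilbert space $\mathcal H$ is called:

(i) *nonexpansive* if it is $1$-Lipschitz continuous;

(ii) *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Uu-Uv,u-v\rangle\ge\eta\|u-v\|^2$ for all $u,v\in\mathcal H$;

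(iii) *pseudomonotone* if $\langle Uu,v-u\rangle\ge0$ implies $\langle Uv,v-u\rangle\ge0$, for all $u,v\in\mathcal H$;

(iv) *$\tau$-demimetric*, where $\tau<1$, if $\mathrm{Fix}(U)\neq\emptyset$ and
$$\langle u-Uu,u-p\rangle\ge\tfrac{1-\tau}{2}\|u-Uu\|^2\quad\forall u\in\mathcal H,\ p\in\mathrm{Fix}(U). \tag{2.1}$$

We say that $I-U$ is *demiclosed at zero* if $u_k\rightharpoonup p$ and $u_k-Uu_k\to0$ imply $Up=p$.

We use Banach's contraction principle and elementary Hilbert space theory. In particular, a point $w$ of a closed convex set $K$ equals $P_Ku$ if and only if $\langle u-w,w-y\rangle\ge0$ for all $y\in K$. Lemma 2.1 and Lemma 2.2(i) are classical (see [16–18]), and we include their short proofs.

**Lemma 2.1** *If $U$ is nonexpansive with a fixed point, then $U$ is $0$-demimetric and $I-U$ is demiclosed at zero. The fixed point set of any demimetric mapping is closed and convex.*

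*Proof* For nonexpansive $U$, put $G=I-U$. Expanding $\|(u-p)-(Gu-Gp)\|^2\le\|u-p\|^2$ gives
$$\|Gu-Gp\|^2\le2\langle Gu-Gp,u-p\rangle .$$
For $Gp=0$ this is (2.1) with $\tau=0$. For $u=u_k\rightharpoonup p$ with $Gu_k\to0$, it gives $Gp=0$ in the limit.

For demimetric $U$, a point $p$ that satisfies the inequality in (2.1) for all $u$ is fixed, as the choice $u=p$ shows. So $\mathrm{Fix}(U)$ is an intersection of closed half-spaces. □

**Lemma 2.2** *Let $A:\mathcal H_1\to\mathcal H_1$ be pseudomonotone and Lipschitz continuous.*

(i) *A point $p\in C$ lies in $\mathrm{VI}(C,A)$ if and only if $\langle Ay,y-p\rangle\ge0$ for all $y\in C$. In particular, $\mathrm{VI}(C,A)$ is closed and convex.*

(ii) *Let $y_k\in C$, $y_k\rightharpoonup p$ and $\|Ap\|\le\liminf_k\|Ay_k\|$. If $\liminf_k\langle Ay_k,y-y_k\rangle\ge0$ for every $y\in C$, then $p\in\mathrm{VI}(C,A)$.*

*Proof* (i) Necessity is pseudomonotonicity. For sufficiency, take $y=p+s(u-p)$ with $u\in C$, divide by $s$, and let $s\downarrow0$.

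(ii) Since $C$ is weakly closed, $p\in C$. Suppose that $p\notin\mathrm{VI}(C,A)$. Then $Ap\ne0$, and by (i) some $y\in C$ satisfies $\langle Ay,y-p\rangle<0$. Put $u_k=y+sAy_k$. The sequences $\{y_k\}$ and $\{Ay_k\}$ are bounded and $A$ is Lipschitz continuous, so
$$\langle Au_k,u_k-y_k\rangle=\langle Ay,y-y_k\rangle+O(s)\qquad(s\downarrow0)$$
uniformly in $k$. Fix $s>0$ so small that the left side is negative for all large $k$. Pseudomonotonicity then forces $\langle Ay_k,u_k-y_k\rangle<0$, that is, $\langle Ay_k,y-y_k\rangle<-s\|Ay_k\|^2$. Hence $\limsup_k\langle Ay_k,y-y_k\rangle\le-s\|Ap\|^2<0$, a contradiction. □

**Lemma 2.3** *Let $\{r_t\}$ be a bounded real sequence with upper limit $\ell$, and let $b_t\ge0$ with $\sum_t b_t=\infty$. Then there are indices $t_k\to\infty$ such that*
$$r_{t_k+1}\to\ell\qquad\text{and}\qquad r_{t_k}-r_{t_k+1}\le b_{t_k}.$$

*Proof* Choose $n_k\to\infty$ with $r_{n_k+1}\to\ell$. Let $t_k$ maximize $r_{t+1}+b_1+\dots+b_t$ over $1\le t\le n_k$. The maximum tends to infinity, so $t_k\to\infty$, and we may assume $t_k\ge2$. Comparison with $t=n_k$ gives $r_{t_k+1}\ge r_{n_k+1}$, whence $r_{t_k+1}\to\ell$. Comparison with $t=t_k-1$ gives the stated inequality. □

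## 3 Convergence analysis

The standing hypotheses are those of [1, Sect. 3].

- **(H1)** $T:\mathcal H_1\to\mathcal H_2$ is a nonzero bounded linear operator. The mapping $S:\mathcal H_2\to\mathcal H_2$ is $\tau$-demimetric for some $\tau<1$, and $I-S$ is demiclosed at zero.
- **(H2)** $A:\mathcal H_1\to\mathcal H_1$ is pseudomonotone and $L$-Lipschitz continuous, and $\|Au\|\le\liminf_k\|Au_k\|$ whenever $u_k\in C$ and $u_k\rightharpoonup u$.
- **(H3)** $S_1,\dots,S_N:\mathcal H_1\to\mathcal H_1$ are nonexpansive and $\Xi\ne\emptyset$. We set $S_t:=S_i$ when $t\equiv i \pmod N$.
- **(H4)** $f:\mathcal H_1\to\mathcal H_1$ is a contraction with constant $\nu\in[0,1)$, and $F:\mathcal H_1\to\mathcal H_1$ is $\eta$-strongly monotone and $\kappa$-Lipschitz continuous. Moreover, $0<\rho<2\eta/\kappa^2$ and $\nu<\zeta:=1-\sqrt{1-\rho(2\eta-\rho\kappa^2)}$.
- **(H5)** The positive sequences $\{\beta_t\},\{\gamma_t\},\{\varepsilon_t\}$ satisfy $\beta_t+\gamma_t<1$, $\beta_t\to0$, $\sum_t\beta_t=\infty$, $\varepsilon_t/\beta_t\to0$ and $0<\liminf_t\gamma_t\le\limsup_t\gamma_t<1$.

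**Algorithm 3.1** (See [1, Algorithm 3.1])

*Initialization.* Take $\lambda_1>0$, $\epsilon>0$, $\sigma\ge0$, $\mu\in(0,1)$, $\alpha\in[0,1)$ and $x_0,x_1\in\mathcal H_1$.

*Iterative steps.* For $t=1,2,\dots$ do the following.

*Step 1.* Choose $\alpha_t\in[0,\alpha]$ with $\alpha_t\|x_t-x_{t-1}\|\le\varepsilon_t$.

*Step 2.* Set $w_t=S_tx_t+\alpha_t(S_tx_t-S_tx_{t-1})$ and $y_t=P_C(w_t-\lambda_tAw_t)$.

*Step 3.* With $C_t=\{y\in\mathcal H_1:\langle w_t-\lambda_tAw_t-y_t,y_t-y\rangle\ge0\}$, set
$$v_t=P_{C_t}(w_t-\lambda_tAy_t),\qquad e_t=(I-S)Tv_t,\qquad z_t=v_t-\sigma_tT^*e_t .$$
Here $\{\sigma_t\}$ is a bounded sequence with $\sigma_t=\sigma$ if $e_t=0$, and
$$\epsilon\le\sigma_t\le\frac{(1-\tau)\|e_t\|^2}{\|T^*e_t\|^2}-\epsilon\qquad\text{if }e_t\ne0. \tag{3.1}$$

*Step 4.* Set $x_{t+1}=\beta_tf(x_t)+\gamma_tx_t+(1-\gamma_t)z_t-\beta_t\rho Fz_t$ and
$$\lambda_{t+1}=\begin{cases}\min\Big\{\mu\dfrac{\|w_t-y_t\|^2+\|v_t-y_t\|^2}{2\langle Aw_t-Ay_t,v_t-y_t\rangle},\ \lambda_t\Big\}&\text{if }\langle Aw_t-Ay_t,v_t-y_t\rangle>0,\\[2mm] \lambda_t&\text{otherwise.}\end{cases} \tag{3.2}$$

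*Remark 3.1* For $q\in\Xi$, inequality (2.1) gives
$$2\langle T^*e_t,v_t-q\rangle\ge(1-\tau)\|e_t\|^2. \tag{3.3}$$
Thus $T^*e_t\ne0$ when $e_t\ne0$, and the quotient in (3.1) is defined. If $2\epsilon\|T\|^2\le1-\tau$, then $\sigma_t=\epsilon$ always satisfies (3.1). What follows applies to every run of the algorithm, for any $\epsilon$ and any admissible $\{\sigma_t\}$.

**Lemma 3.1** *We have $\lambda_t\ge\lambda:=\min\{\lambda_1,\mu/L\}$ for all $t$. Put*
$$D_t:=\|w_t-y_t\|^2+\|y_t-v_t\|^2+\|e_t\|^2,\qquad c:=\tfrac12\min\{1-\mu,\ \epsilon(1-\tau)\}.$$
*Then, for $q\in\Xi$ and all large $t$,*
$$\|z_t-q\|^2+cD_t\le\|w_t-q\|^2\le(\|x_t-q\|+\varepsilon_t)^2. \tag{3.4}$$

*Proof* The second inequality in (3.4) holds because $\|w_t-S_tx_t\|\le\varepsilon_t$ and $\|S_tx_t-q\|\le\|x_t-q\|$.

Since $A$ is $L$-Lipschitz continuous, the first entry of the minimum in (3.2) is at least $\mu/L$. So $\{\lambda_t\}$ is nonincreasing and bounded below by $\lambda$, and $\lambda_t/\lambda_{t+1}\to1$. By (3.2), for large $t$,
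$$2\lambda_t\langle Aw_t-Ay_t,v_t-y_t\rangle\le\tfrac{1+\mu}{2}\big(\|w_t-y_t\|^2+\|y_t-v_t\|^2\big).$$
From $q\in C\subset C_t$, from $v_t\in C_t$, and from pseudomonotonicity, respectively, we have
$$\langle w_t-\lambda_tAy_t-v_t,v_t-q\rangle\ge0,\quad\langle w_t-\lambda_tAw_t-y_t,y_t-v_t\rangle\ge0,\quad\lambda_t\langle Ay_t,y_t-q\rangle\ge0.$$
Add these three inequalities and use $2\langle a,b\rangle=\|a+b\|^2-\|a\|^2-\|b\|^2$. For large $t$ this gives
$$\begin{aligned}\|v_t-q\|^2&\le\|w_t-q\|^2-\|w_t-y_t\|^2-\|y_t-v_t\|^2+2\lambda_t\langle Aw_t-Ay_t,v_t-y_t\rangle\\&\le\|w_t-q\|^2-c\big(\|w_t-y_t\|^2+\|y_t-v_t\|^2\big).\end{aligned}$$

It remains to show that $\|z_t-q\|^2\le\|v_t-q\|^2-c\|e_t\|^2$. This is clear if $e_t=0$. Otherwise (3.3) and (3.1) give
$$\|v_t-q\|^2-\|z_t-q\|^2\ge\sigma_t(1-\tau)\|e_t\|^2-\sigma_t^2\|T^*e_t\|^2\ge\frac{\sigma_t\epsilon}{\sigma_t+\epsilon}(1-\tau)\|e_t\|^2\ge c\|e_t\|^2,$$
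where the last inequality uses $\sigma_t\ge\epsilon$. □

**Theorem 3.1** *Under* (H1)–(H5), *problem* (1.1) *has a unique solution $q$, and every sequence $\{x_t\}$ generated by Algorithm 3.1 converges strongly to $q$.*

*Proof* Put $h=I-\rho F$ and $\delta=\zeta-\nu\in(0,1]$. Expanding the square gives
$$\|hu-hv\|^2\le(1-2\rho\eta+\rho^2\kappa^2)\|u-v\|^2=(1-\zeta)^2\|u-v\|^2 .$$
By Lemmas 2.1 and 2.2(i), $\Xi$ is closed and convex. Thus $P_\Xi(f+h)$ is a contraction with constant $1-\delta$. Its fixed points are exactly the solutions of (1.1), so $q$ exists and is unique. Write
$$r_t=\|x_t-q\|,\qquad g=(f-\rho F)q,$$
so that $\langle g,p-q\rangle\le0$ for all $p\in\Xi$. Below, $t$ is large enough for (3.4) to hold.

**Step 1.** *Boundedness and two inequalities.* The definition of $x_{t+1}$ can be written as
$$x_{t+1}-q-\beta_tg=\gamma_t(x_t-q)+(1-\gamma_t-\beta_t)(z_t-q)+\beta_t\big(f(x_t)-f(q)\big)+\beta_t(hz_t-hq).$$
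Since $\|z_t-q\|\le r_t+\varepsilon_t$ by (3.4), we obtain
$$\|x_{t+1}-q-\beta_tg\|\le(1-\delta\beta_t)r_t+\varepsilon_t. \tag{3.5}$$
Hence $r_{t+1}\le(1-\delta\beta_t)r_t+\delta\beta_tM\le\max\{r_t,M\}$, where $M=(\|g\|+\sup_t\varepsilon_t/\beta_t)/\delta$. So $\{x_t\}$ is bounded, and by (3.4) so is $\{z_t\}$. Put $\ell=\limsup_tr_t$.

Take the inner product of the vector in (3.5) with $x_{t+1}-q$, apply the Cauchy–Schwarz inequality, and divide by $\beta_t$. The result is
$$\delta\,r_tr_{t+1}\le r_{t+1}\,\frac{r_t-r_{t+1}+\varepsilon_t}{\beta_t}+\langle g,x_{t+1}-q\rangle. \tag{3.6}$$
Next, boundedness and $\beta_t\to0$ give $\|x_{t+1}-\gamma_tx_t-(1-\gamma_t)z_t\|\to0$. Therefore
$$r_{t+1}^2=\gamma_tr_t^2+(1-\gamma_t)\|z_t-q\|^2-\gamma_t(1-\gamma_t)\|x_t-z_t\|^2+o(1),$$
and (3.4) yields
$$0\le(1-\gamma_t)\big(cD_t+\gamma_t\|x_t-z_t\|^2\big)\le r_t^2-r_{t+1}^2+o(1). \tag{3.7}$$

**Step 2.** *We claim that if*
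$$t_k\to\infty,\qquad r_{t_k+1}\to\ell,\qquad x_{t_k+1}\rightharpoonup p, \tag{3.8}$$
*then $r_{t_k}\to\ell$ and $p\in\Xi$.*

Since $\limsup_kr_{t_k}\le\ell$, the right side of (3.7) has upper limit at most $0$ along $t=t_k$. Hence $r_{t_k}\to\ell$ and, by (H5), $D_{t_k}\to0$ and $x_{t_k}-z_{t_k}\to0$. Recall that $\{\sigma_t\}$ is bounded, $\|z_t-v_t\|\le\sigma_t\|T\|\|e_t\|$ and $\|w_t-S_tx_t\|\le\varepsilon_t$. It follows that, along $t=t_k$, neighboring terms in the list
$$x_{t+1},\quad x_t,\quad z_t,\quad v_t,\quad y_t,\quad w_t,\quad S_tx_t$$
differ by vectors that tend to $0$ in norm. In particular, all these terms converge weakly to $p$. We check the three constraints in turn.

(a) We have $Tv_{t_k}\rightharpoonup Tp$ and $e_{t_k}\to0$, so $Tp\in\mathrm{Fix}(S)$ by (H1).

(b) For $y\in C$, the definition of $y_t$ gives $\lambda_t\langle Aw_t,y-y_t\rangle\ge\langle w_t-y_t,y-y_t\rangle$. Thus
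$$\langle Ay_t,y-y_t\rangle\ge-(L+1/\lambda)\|w_t-y_t\|\,\|y-y_t\|,$$
and the right side tends to $0$ along $t=t_k$. By (H2) and Lemma 2.2(ii), $p\in\mathrm{VI}(C,A)$.

(c) We have shown that $r_{t_k}\to\ell$ and $x_{t_k}\rightharpoonup p$. This says that *the sequence $\{t_k-1\}$ again satisfies* (3.8), with the same $p$. By induction, for each fixed $j\ge0$,
$$x_{t_k-j}\rightharpoonup p\qquad\text{and}\qquad x_{t_k-j}-S_{t_k-j}x_{t_k-j}\to0 .$$
Given $i\in\{1,\dots,N\}$, some $j\in\{0,\dots,N-1\}$ satisfies $S_{t_k-j}=S_i$ for infinitely many $k$. By Lemma 2.1, $p\in\mathrm{Fix}(S_i)$.

**Step 3.** *We show that $\ell=0$.* Fix $\theta>0$ and take the indices $t_k$ given by Lemma 2.3 with $b_t=\theta\beta_t$. After passing to a subsequence, $x_{t_k+1}\rightharpoonup p$ for some $p$. By Step 2, $r_{t_k}\to\ell$ and $p\in\Xi$. Letting $k\to\infty$ in (3.6) with $t=t_k$ gives
$$\delta\ell^2\le\theta\ell+\langle g,p-q\rangle\le\theta\ell .$$
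Since $\theta>0$ is arbitrary, $\ell=0$. That is, $x_t\to q$. □

*Remark 3.2*

(i) The argument of [1] uses the lemmas of [8] and [9] and carries out the limit analysis once for each of two cases. Here Lemma 2.3 replaces both lemmas, and the limit analysis is done once. Lemma 2.3 also replaces the lemma of [10], and it gives the extra property $r_{t_k+1}\to\ell$ on which Step 2 rests. No regularity condition of the kind used in [12, 13] is needed.

(ii) In Case 2 of the proof of [1, Theorem 3.1], the residuals are shown to vanish only along Maingé's indices $\phi(t)$. However, [1, Lemma 3.5] assumes that they vanish along the whole sequence, and its proof uses consecutive steps to reach every $S_i$. For $N\ge2$, that case therefore needs a further argument. Step 2(c) provides one for our choice of indices.

(iii) The cyclic order enters only in Step 2(c). The same proof works for any order in which, for some fixed $m$, each $S_i$ occurs in every $m$ consecutive steps.

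(iv) Several ingredients come from earlier work. The estimates in Lemma 3.1 are standard [1, 3, 4], as is the contraction property of $I-\rho F$ [8]. Perturbing the test point in the direction $Ay_k$ is the device used in [19] and [1]; Lemma 2.2(ii) shortens it by using one fixed $s$. Selecting indices at which the distance almost fails to decrease is the idea of [9, 10], and the penalized maximum in Lemma 2.3 is in the spirit of Ekeland's principle [20]. Windows of preceding residuals are used in [12, 13], and arguing backward from indices that nearly attain an upper limit occurs, for another purpose, in Suzuki [21]. Our contribution is to select one subsequence with both properties in Lemma 2.3, and the short proof that this makes possible.
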